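# Limits on Weighting in Exactly Unbiased Ellipticity Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ellipticity formed from unweighted quadrupole moments has an exactly unbiased estimator in Gaussian pixel noise, but it is very noisy. We ask whether another definition of ellipticity can do better. We admit every shape measure that obeys the exact shear transformation law and has an unbiased estimator, possibly of infinite variance, on the mixtures of any finite set of non-negative sources. We prove that if such an ellipticity solves regular estimating equations, linear in the image, near one smooth source, then on all smooth sources it is a function of finitely many unweighted moments. This excludes regular least-squares fits and Gaussian adaptive moments. Among shape-matched radial weights of fixed area that are regular at a round source, exactly two remain: the constant weight and the growing weight $r^2$. We construct the unbiased estimator for the second. We then bound the Cramér-Rao variance from below for every admitted ellipticity that has an influence function. For a family of round power-law sources under perfect imaging, unweighted quadrupole moments attain this bound, although a template fit is more precise by an arbitrarily large factor.

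## 1 Introduction

Cosmic shear surveys measure the shapes of faint galaxies, whose outskirts are dominated by noise. Shape measurement methods therefore suppress the outer pixels, through a weight function (Kaiser et al. 1995; Bernstein & Jarvis 2002) or through a fitted profile (Kuijken 1999). The resulting ellipticities are non-linear in the data and suffer from noise bias (Refregier et al. 2012; Melchior & Viola 2012; Viola et al. 2014). Zhang & Komatsu (2011) argued for giving up a single shear estimate per galaxy, and current methods calibrate the response of an ensemble (Huff & Mandelbaum 2017; Li & Mandelbaum 2023; Lin et al. 2026).

For unweighted moments, noise bias can be removed exactly. Tessore (2017) did this for a ratio of moments, using the estimator of Voinov (1985). Tessore & Bridle (2018, hereafter TB) did it for the ellipticity

$$
\epsilon=\frac{u+\mathrm{i}v}{s+\sqrt{s^2-u^2-v^2}},\qquad u+\mathrm{i}v=\int z^2I,\qquad s=\int|z|^2I, \tag{1}
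$$

where $I$ is the surface brightness and $z=x+\mathrm{i}y=r\mathrm{e}^{\mathrm{i}\varphi}$. Their estimator has infinite variance, and Wiegand & Nadarajah (2019) studied better-behaved alternatives in the same framework. However, all estimators of (1) inherit the noise of the moments. At a round source, the Cramér-Rao bound of TB is $\sigma^2/(2s^2)$, where the variance $\sigma^2$ of the measured $u$ grows as the sixth power of the mask radius.

It is natural to try a different definition of shape. Linear maps act on sources by $(AI)(z)=I(A^{-1}z)$. Let $A_gz=(z+g\bar z)/\sqrt{1-|g|^2}$ be a shear and $R_\alpha$ a rotation. We call any map $e$ from sources to the open unit disc *an ellipticity* if

$$
e(A_gI)=\frac{e(I)+g}{1+\bar g\,e(I)},\qquad e(R_\alpha I)=\mathrm{e}^{2\mathrm{i}\alpha}e(I). \tag{2}
$$

This law is what makes the mean over an isotropic population equal to the shear (Seitz & Schneider 1997). It also holds for moments whose weight is matched to the source (Bernstein & Jarvis 2002). One could thus hope to repeat the construction of TB for an ellipticity with much less noise. The studies of noise bias above concern particular estimators and do not decide whether this is possible, and we know of no earlier bound that ranges over definitions of ellipticity in this way.

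In Section 2, we show that an ellipticity with an unbiased estimator extends to a bounded holomorphic function of complex images. In Section 3, Liouville's theorem then excludes decaying weights and model fits, under regularity conditions at a single source. In Section 4, Schwarz's lemma gives noise bounds that need no assumption on the form of the ellipticity, and that (1) attains for particular sources. Section 5 discusses the assumptions, and Section 6 concludes.

## 2 Ellipticities with an Unbiased Estimator

### 2.1 Signal and Noise

A *source* is a non-negative, non-zero, square-integrable function of compact support. It is *round* if it depends only on $r$. As in TB, the centre is known, and we place it at the origin.

The data are a linear function of the source plus Gaussian noise of known covariance. The likelihood ratio of $I+h$ to $I$ is then

$$
\exp\big(\xi(h)-\tfrac12\|h\|^2\big), \tag{3}
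$$

where $\xi(h)$ is linear in $h$, and is normal with mean zero and variance $\|h\|^2$ when the source is $I$. For pixels with mean $HI$ and covariance $\Sigma$, we have $\|h\|^2=(Hh)^{\mathrm T}\Sigma^{-1}Hh$. For *perfect imaging* in white noise of level $N$, we have $\|h\|^2=N^{-1}\int h^2$. We assume only that $\|h\|$ is bounded by a multiple of the $L^2$ norm. For complex $h$, we set $\|h\|^2=\|\operatorname{Re}h\|^2+\|\operatorname{Im}h\|^2$.

We call an ellipticity *estimable* if, for every finite set of sources, some integrable statistic $T$ satisfies $\mathrm{E}_I[T]=e(I)$ for all $I$ in their convex hull. The statistic, and even the instrument, may depend on the set. This is weaker than asking for one estimator for all sources, so our negative results do not stem from information lost to the point-spread function (PSF) or to pixellation. The ellipticity (1) is estimable by the result of TB.

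### 2.2 Analytic Continuation

The connection between unbiased estimation of a normal mean and analytic functions is classical (e.g. Stefanski 1989). The transformation law (2) adds a uniform bound.

**Result 1.** *Let $e$ be estimable, $I$ a source, and $h_1,\dots,h_n$ real functions with $|h_j|\le CI$. Write $h_a=\sum a_jh_j$, and let $\Omega$ be the open convex set of $a\in\mathbb R^n$ such that $I+h_a\ge cI$ for some $c>0$. Then $e(I+h_a)$ extends to a holomorphic function $F$ on $\Omega+\mathrm{i}\mathbb R^n$, and $|F|<1$. Moreover, $e$ is continuous on the segment between any two sources, and analytic in its interior.*

To prove this, let $T$ be unbiased on a polytope $\Pi\subset\Omega$ with $0$ in its interior. By (3),

$$
e(I+h_a)=\mathrm{e}^{-\|h_a\|^2/2}\;\mathrm{E}_I\Big[T\,\mathrm{e}^{\sum a_j\xi(h_j)}\Big]. \tag{4}
$$

The first factor is the exponential of a quadratic polynomial in $a$. When $\operatorname{Re}a\in\Pi$, the integrand of the second is dominated by the sum of its moduli at the vertices. The right-hand side is therefore continuous on $\Pi$, and extends holomorphically to all $a$ with real part in the interior of $\Pi$. Exhausting $\Omega$ by polytopes gives $F$. The same argument with $h_a=a(I'-I)$ and $\Pi=[0,1]$ gives the statement on segments.

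Now let $F_g$ be the extension for the sheared family $A_g(I+h_a)$, which has the same $\Omega$. The identity

$$
(1+\bar gF)\,F_g=F+g \tag{5}
$$

holds on $\Omega$ by (2), and hence on $\Omega+\mathrm{i}\mathbb R^n$. If $|F(a)|>1$ at some point, we may choose $\bar g=-1/F(a)$. Then (5) gives $F(a)=-g$, which is impossible since $|g|<1$. Thus $|F|\le1$, and the maximum principle makes the inequality strict. ∎

One consequence is that no ellipticity has unbiased estimators of finite variance on all finite families. By the Cauchy-Schwarz inequality, $F$ and $F_g$ would be entire, and (5) would bound $F$ on all of $\mathbb C^n$. Taking $I$ to be the midpoint of two sources, $e$ would be constant on the segment between them, contrary to (2).

## 3 Weight Functions and Model Fits

### 3.1 Estimating Equations

Most definitions of shape determine parameters $\theta\in\mathbb R^d$, such as ellipticity, size and flux, from $d$ real equations that are linear in the image,

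$$
\Psi(\theta,I)=c(\theta)+\int\psi_\theta\,I=0. \tag{6}
$$

We say that $e$ is *given by regular equations* near a smooth source $I_0$ if the following hold near some $\theta_0$.

- (a) The map $\theta\mapsto\psi_\theta$ is continuously differentiable into the locally integrable functions, and $\Psi(\cdot,h)$ is smooth for every smooth $h$ of compact support.
- (b) We have $\Psi(\theta_0,I_0)=0$, and the Jacobian $\partial_\theta\Psi(\theta_0,I_0)$ is invertible.
- (c) Among smooth sources in any fixed disc, those uniformly close enough to $I_0$ have $e(I)=\theta_1(I)+\mathrm{i}\theta_2(I)$, where $\theta(I)$ is the solution near $\theta_0$ from the implicit function theorem.

We do not assume that (6) can be solved anywhere else. The first-order change of $e$ under a perturbation $h$ of $I_0$ is $\int wh$, where the *influence function* $w$ is a complex linear combination of the components of $\psi_{\theta_0}$.

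**Result 2.** *Let $e$ be estimable and given by regular equations near one smooth source $I_0$. Then there is an $n<d^2+d$ such that any two smooth sources with equal unweighted moments up to order $n$ have equal ellipticity. The influence function at $I_0$ is a non-zero polynomial in $x,y$ of degree at most $n$.*

To prove this, fix an open disc $U$ about the origin that contains the support of $I_0$. Let $B$ be smooth, round, positive on $U$ and zero elsewhere. For small $\delta>0$, conditions (a)–(c) also hold at $I=I_0+\delta B$, with solution $\theta_*$. Let $E$ be the real space of functions on $U$ spanned by the components of $\psi_\theta$ and their first $\theta$-derivatives at $\theta_*$. Its dimension is at most $d+d^2$. Let $E^\perp$ be the space of real $J\in C_c^\infty(U)$ that are orthogonal to $E$.

Take $J\in E^\perp$ and a smooth real $h$ with $|h|\le CI$, and let $F(\eta,\zeta)$ be the extension of $e(I+\eta J+\zeta h)$. Adding $\eta J$ to $I$ changes neither the solution $\theta_*$ nor the Jacobian there, and the higher $\theta$-derivatives of $\Psi$ are affine in $\eta$. Differentiating $\Psi(\theta,I+\eta J+\zeta h)=0$ a total of $k$ times at $\zeta=0$ expresses $\partial_\zeta^k\theta$ as the fixed inverse Jacobian applied to a polynomial in $\eta$ and the lower derivatives of $\theta$. By induction, $\partial_\zeta^kF(\eta,0)$ is a polynomial in $\eta$.

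By Result 1, $|F|<1$ on a set $|\operatorname{Re}\eta|<\rho$, $|\zeta|<\rho$. Cauchy's estimate bounds each of these polynomials on the whole imaginary axis, so each is constant. Hence $\partial_\eta F$ vanishes near the origin, and therefore on the whole convex domain of $F$.

Now let $I',I''\in C_c^\infty(U)$ be sources whose difference $J=I''-I'$ lies in $E^\perp$, and put $h=I'-I$. For $0\le\zeta<1$, the equality $F(0,\zeta)=F(\zeta,\zeta)$ says that $(1-\zeta)I+\zeta I'$ and $(1-\zeta)I+\zeta I''$ have the same ellipticity. Letting $\zeta\to1$,

$$
I''-I'\in E^\perp\quad\Longrightarrow\quad e(I')=e(I''). \tag{7}
$$

The ellipticity thus depends on finitely many *fixed* linear measurements, although the equations (6) adapt to the source. Appendix A completes the proof by combining (7) with the law (2). It shows that, for sources in $C_c^\infty(U)$, the ellipticity depends only on the moments of those orders $p$ for which $E$ contains every homogeneous polynomial of degree $p$.

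A non-zero polynomial is not square-integrable. Hence *no ellipticity given by regular equations with square-integrable $\psi_{\theta_0}$ is estimable*. A least-squares fit of a model $m_\theta$ to the intrinsic image has $\psi_\theta=\partial_\theta m_\theta$. The conclusion therefore covers Gaussian and Sérsic fits, as well as Gaussian adaptive moments, as soon as they are regular at one smooth source.

### 3.2 The Fourth-Order Ellipticity

Result 2 leaves room for higher moments, and we now show that they do give another estimable ellipticity. The ellipticity (1) is the root of $\int(z-\zeta\bar z)^2I$ inside the unit disc. Consider instead

$$
P(\zeta)=\int(z-\zeta\bar z)^4I, \tag{8}
$$

whose coefficients are linear in the vector $\mu\in\mathbb R^5$ of fourth-order moments. For $\zeta=\mathrm{e}^{2\mathrm{i}\alpha}$, we have $\zeta^{-2}P(\zeta)=16\int[\operatorname{Im}(z\mathrm{e}^{-\mathrm{i}\alpha})]^4I$. The moments of every source therefore lie in the open convex cone $\Gamma$ of those $\mu$ for which $\zeta^{-2}P>0$ on the unit circle.

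For complex $\mu\in\Gamma+\mathrm{i}\mathbb R^5$, the function $\zeta^{-2}P$ has positive real part on the circle. By the argument principle, $P$ has exactly two roots in the disc. Write $P=P_-P_+$, where $P_-$ is the monic quadratic with these roots. Both factors are holomorphic in $\mu$, since symmetric functions of the inner roots are contour integrals. Put $Q=P_-'P_+-P_-P_+'$. On the circle,

$$
\operatorname{Re}\frac{\zeta Q}{P}=\sum_{|\zeta_j|<1}\operatorname{Re}\frac{\zeta}{\zeta-\zeta_j}-\sum_{|\zeta_j|>1}\operatorname{Re}\frac{\zeta}{\zeta-\zeta_j}>0, \tag{9}
$$

where $\zeta_j$ are the roots of $P$. Indeed, the first sum has two terms above $1/2$, and the second has at most two terms, each below $1/2$. Hence $Q$ has exactly one root in the disc, and this root is simple. We call it $\epsilon_4(\mu)$. It is holomorphic on $\Gamma+\mathrm{i}\mathbb R^5$, with $|\epsilon_4|<1$.

The root count is the classical argument of Bôcher and Walsh (see Marden 1966). For real $\mu$, the point $\epsilon_4$ is the covariant point used in the reduction of binary quartics (see Stoll & Cremona 2003).

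**Result 3.** *The quantity $\epsilon_4$ is an estimable ellipticity. It has an unbiased estimator from any five jointly normal variables with means $\mu\in\Gamma$ and known, invertible covariance.*

A shear replaces $P(\zeta)$ by a multiple of $(1-\bar g\zeta)^4P(\zeta')$, where $\zeta'=(\zeta-g)/(1-\bar g\zeta)$. It thus replaces $P_-/P_+$ by a multiple of the same function evaluated at $\zeta'$. Since $\epsilon_4$ is the only critical point of this function in the disc, it obeys the shear law in (2). Rotations are treated in the same way.

For the estimator, choose coordinates in which the observed vector $X$ has unit covariance. For any $c\in\Gamma$, set

$$
\hat\epsilon_4=(2\pi)^{-5/2}\int_{\mathbb R^5}\epsilon_4(c+\mathrm{i}y)\,\exp\Big[\tfrac12\sum_j(c_j+\mathrm{i}y_j-X_j)^2\Big]\,\mathrm{d}y. \tag{10}
$$

Appendix B shows that this does not depend on $c$, and that it is integrable and unbiased. ∎

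The variables $X$ are available under the assumptions of TB, extended to fourth order. The moments of a convolution are triangular linear combinations of the intrinsic moments, so a PSF with known moments up to order four can be removed linearly.

### 3.3 Radial Weights

Adaptive moments with a real weight $W$ define $e$ by

$$
\int z'^2\,W(|z'|^2)\,I=0,\qquad z'=A_e^{-1}z/\lambda. \tag{11}
$$

Either the weight has *fixed area*, $\lambda=1$, or its size solves a further equation $\int V(|z'|^2)I=0$ with a real function $V$.

For $W(t)=1$, the only solution is $\epsilon$. For $W(t)=t$, the only solution is $\epsilon_4$. To see this, note that $\int z^3\bar zI=0$ makes $P$, $P_-$ and $P_+$ even, so that $Q$ is odd and $\epsilon_4=0$. By (2), every solution of (11) therefore equals $\epsilon_4$. A solution exists because (11) is the stationarity condition for $\int|A_e^{-1}z|^4I$, which diverges as $|e|\to1$. At round sources, both equations are regular, with $e$-derivatives $-2\int r^2I$ and $-3\int r^4I$ for $\lambda=1$.

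**Result 4.** *Let $e$ be estimable and given by regular equations of the form (11) near a smooth round source. Then $W(t)=a+bt$ almost everywhere. If $W$ is bounded, then $e=\epsilon$ on all smooth sources. If the weight has fixed area, then $ab=0$, and either $e=\epsilon$ or $e=\epsilon_4$ on all smooth sources.*

Say that $f$ has spin $p$ if $f(\mathrm{e}^{\mathrm{i}\alpha}z)=\mathrm{e}^{\mathrm{i}p\alpha}f(z)$. In the proof of Result 2, the source $I_0+\delta B$ is now round, so its ellipticity is zero. The functions in the equations then have spin $0$ or $\pm2$. Differentiating in $e$ or $\bar e$ changes the spin by two, and differentiating in $\lambda$ preserves it. The complexification of $E$ thus involves only the spins $0,\pm2,\pm4$. As $z^p$ has spin $p$, only moments of orders $0$, $2$ and $4$ can occur, and Result 2 holds with $n=4$.

Functions of non-zero spin integrate to zero against a round source. The only non-vanishing derivative of (11) at $I_0$ is therefore the one in $e$, and $w$ is a non-zero multiple of $z^2W(|z|^2/\lambda^2)$. Since $w$ is a polynomial of degree at most four, $W(t)=a+bt$. A bounded weight has $b=0$.

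For fixed area, the spin-2 part of the complexification of $E$ is spanned by $z^2(a+b|z|^2)$ alone. At least one of the orders $2$ and $4$ must occur, because a function of the flux cannot obey (2). Hence $z^2$ or $z^2|z|^2$ lies in this span, so that $ab=0$.

In both cases, $e$ agrees with $\epsilon$ or $\epsilon_4$ near $I_0$. Analyticity and continuity along segments from $I_0$ extend the agreement to all smooth sources. ∎

## 4 Lower Bounds on the Noise

We now drop the assumption that the ellipticity solves equations of any particular form.

### 4.1 Response to a Perturbation

For real $h$ with $|h|\le CI$, let $D(h)$ be the derivative of $e(I+\zeta h)$ at $\zeta=0$. It exists and is linear by Result 1, and we extend it complex-linearly to complex $h$. Every estimable ellipticity satisfies, at every source,

$$
|D(h)|\le\frac{1-|e(I)|^2}{2}\,\sup_{I>0}\frac{|h|}{I}. \tag{12}
$$

To prove this, write $h=Ik$, normalised so that $|k|\le1$, and consider the complex images

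$$
I_\zeta=I\,\Big[1+2\sum_{j=1}^m\Big(1-\frac{j}{m+1}\Big)(\zeta k)^j\Big],\qquad|\zeta|<1. \tag{13}
$$

The real part of the bracket is harmonic in $\zeta k$. It equals one at the origin, and equals the non-negative Fejér kernel on the unit circle. By Harnack's inequality, it is at least $(1-|\zeta|)/(1+|\zeta|)$. Result 1, with the directions $I\operatorname{Re}k^j$ and $I\operatorname{Im}k^j$, shows that $F$ evaluated along $I_\zeta$ is a holomorphic map of the unit disc into itself. Its derivative at zero is $2mD(h)/(m+1)$. The Schwarz-Pick lemma bounds the modulus of this derivative by $1-|e(I)|^2$, and $m\to\infty$ gives (12).

The constant cannot be improved. At a round source, the ellipticity (1) has $D(h)=\int z^2h/(2s)$, and equality holds for $h=I\mathrm{e}^{-2\mathrm{i}\varphi}$.

### 4.2 Cramér-Rao Lower Bounds

The Cramér-Rao bound $\mathrm{CR}(e,I)$ for the total variance of the two components of $e$ is the least constant, possibly infinite, such that

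$$
|D(h)|^2\le\mathrm{CR}(e,I)\,\|h\|^2 \tag{14}
$$

for all complex $h$ bounded by a multiple of $I$. It remains relevant when unbiased estimators have infinite variance. In the limit of low noise, it also bounds the local minimax mean squared error of all estimators of $e$, biased or not (van der Vaart 1998, Chapter 8).

We say that $e$ has an influence function $w\in L^2_{\rm loc}$ at $I$ if $e(I')-e(I)=\int w(I'-I)+o(\|I'-I\|_{L^2})$ for sources $I'$ in any fixed disc. We define the shear signal, with the derivative taken in the sense of distributions, and its part above a threshold,

$$
S=-\bar z\,\partial_zI,\qquad S_\beta=S\,\Big(1-\frac{\beta I}{2|S|}\Big)_+, \tag{15}
$$

with $S_\beta=0$ where $S=0$.

**Result 5.** *Let $I$ be a source with $S\in L^2$, and let $e$ be an estimable ellipticity with an influence function at $I$. Then, for every instrument and every $0\le\beta<4$,*

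$$
\mathrm{CR}(e,I)\ge\frac{(1-\beta/4)^2}{\|S_\beta\|^2}. \tag{16}
$$

Since $S\in L^2$ and shears act continuously on $L^2$, we have $A_gI=I+gS+\bar g\bar S+o(|g|)$ in $L^2$. The law (2) gives $e(A_gI)=e+g-\bar ge^2+o(|g|)$. Comparing the coefficients of $g$,

$$
\int wS=1. \tag{17}
$$

Now $|S-S_\beta|\le\beta I/2$, so (12) limits the contribution of $S-S_\beta$ to $\beta/4$. Hence $|\int wS_\beta|\ge1-\beta/4$.

Away from the origin, $I$ has a locally square-integrable gradient, which vanishes almost everywhere on the set $I=0$. Thus $S_\beta$ is the $L^2$ limit of its restrictions to the sets $|S_\beta|\le jI$ as $j\to\infty$. Applying (14) to these restrictions proves (16). ∎

For a round source, $|S_\beta|=\tfrac12(|r\partial_rI|-\beta I)_+$. Only light whose logarithmic slope is steeper than $\beta$ enters the bound, and for $\beta$ near four this usually lies in the faint outskirts. The case $\beta=0$ gives $1/\|S\|^2$, which is the variance that a fit with the correct template reaches under perfect imaging at low noise.

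For example, take a Sérsic profile $I=\mathrm{e}^{-t}$ with $t=r^{1/n}$, tapered smoothly at a radius that tends to infinity. Under perfect imaging, the ratio of (16) to the template variance tends to

$$
\Big(1-\frac\beta4\Big)^2\,\frac{\int_0^\infty t^{2n+1}\mathrm{e}^{-2t}\,\mathrm{d}t}{\int_0^\infty(t-n\beta)_+^2\,t^{2n-1}\mathrm{e}^{-2t}\,\mathrm{d}t}. \tag{18}
$$

| Profile | $n$ | $\beta$ | Ratio (18) |
|---|---|---|---|
| Gaussian | $1/2$ | $2$ | $\mathrm{e}^2/4\approx1.8$ |
| Exponential | $1$ | $3$ | $\mathrm{e}^6/48\approx8.4$ |
| de Vaucouleurs | $4$ | $15/4$ | more than $10^5$ |

The last entry follows from $t^7\le15^7\mathrm{e}^{7(t-15)/15}$. Its size reflects the fully resolved cusp.

### 4.3 Optimality of Unweighted Moments

Consider a power law with a flat core, brought to zero at radius $R$,

$$
I=\big(\min\{(R/r)^\beta,K\}-(r/R)^2\big)_+,\qquad0\le\beta<4,\quad K\ge1. \tag{19}
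$$

For $\beta<1$ we also allow $K=\infty$, since $I$ and $S$ then remain in $L^2$. As $K\to\infty$, the moment $s$ increases to

$$
s_\infty=\frac{\pi R^4(2+\beta)}{3(4-\beta)}. \tag{20}
$$

Let the image be convolved with a round, non-negative, normalised PSF supported within radius $R_P\ge0$, and observed in white noise inside the mask $r<R+R_P$. The measured $u$ then has variance $\sigma^2=\pi N(R+R_P)^6/6$.

**Result 6.** *For this source and instrument, every estimable ellipticity with an influence function at $I$ satisfies*

$$
\mathrm{CR}(e,I)\ge\Big(\frac{s}{s_\infty}\Big)^2\Big(1+\frac{R_P}{R}\Big)^{-6}\,\frac{\sigma^2}{2s^2}. \tag{21}
$$

*If $R_P=0$, $\beta<1$ and $K=\infty$, the bound $\sigma^2/(2s^2)$ of TB is the exact minimum over these ellipticities.*

Inside the source, $|r\partial_rI|\le\beta I+(2+\beta)(r/R)^2$. Convolution and masking do not increase the $L^2$ norm, so $\|S_\beta\|^2\le\pi R^2(2+\beta)^2/(12N)$. Result 5 gives

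$$
\mathrm{CR}(e,I)\ge\frac{3N(4-\beta)^2}{4\pi R^2(2+\beta)^2}=\frac{\pi NR^6}{12s_\infty^2}, \tag{22}
$$

which is (21). In the special case both prefactors equal one, and $\epsilon$ attains the bound with $w=z^2/(2s)$. ∎

In that special case, $\|S\|^2$ diverges as $\beta\to1$, while (22) stays positive. The template fit is then better than every estimable ellipticity by an arbitrarily large factor.

The effect does not need a cusp. Take $\beta=3$, $R_P=0$ and a core of radius $R/10$, for which $s/s_\infty=0.91$ and $N\|S\|^2>11\,200\,\pi R^2$. The template variance is more than 400 times smaller than the bound of TB. No estimable ellipticity with an influence function improves on that bound by more than 18 per cent.

### 4.4 Faint Extended Light

A final bound needs no influence function. Let $A_L(x,y)=(-Ly,x/L)$ with $L\ge1$, so that $A_LI$ is a streak about $L$ times as long as the source.

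**Result 7.** *Let $e$ be estimable and unchanged when the source is multiplied by a positive constant. If $I(-z)=I(z)$ and $0<f\le1$, then the ellipticity of $I+fA_LI$ has axis ratio*

$$
\frac{1+|e|}{1-|e|}\ge L\sqrt f. \tag{23}
$$

Since $A_L^2=-1$, the source $I+A_LI$ is invariant under $A_L$. This map is a rotation by $90^\circ$ conjugated by the shear $\operatorname{diag}(L^{1/2},L^{-1/2})$. A source invariant under that rotation has $e=0$, so (2) forces the axis ratio of $I+A_LI$ to be $L$.

By Result 1, $\zeta\mapsto e(\zeta^{-1}I+\zeta A_LI)$ extends to a holomorphic map from the right half-plane to the disc. It cannot increase hyperbolic distances. The points $1$ and $\sqrt f$ are a distance $\tfrac12\log(1/f)$ apart, and the distance from the centre of the disc is the logarithm of the axis ratio. The triangle inequality gives (23). ∎

For round $I$, the ellipticity (1) has axis ratio at most $\sqrt{1+fL^2}$, so it is asymptotically optimal as $fL^2\to\infty$. With $f=100/L^2$ and $L$ large, the streak has arbitrarily small flux and $L^2$ norm, yet it forces an axis ratio of at least ten.

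## 5 Discussion

Our results share three assumptions:

- (i) the noise is Gaussian with known covariance,
- (ii) the ellipticity of each source obeys the law (2), and
- (iii) the bias vanishes exactly on mixtures of non-negative sources.

Assumption (ii) is a real restriction. The flux-weighted mean of $\mathrm{e}^{2\mathrm{i}\varphi}$ over an image also averages to $g$ for an isotropic population, but it does not obey (2) source by source. Such statistics, and methods that divide by an ensemble response, lie outside our results.

Assumption (iii) expresses that the morphology is unknown. We do not exclude estimators that are unbiased only within a parametric model, only on average over a prior, or only to some order in the noise.

The obstruction is unrelated to centroid errors. The proofs are unchanged if only sources with $I(-z)=I(z)$ are admitted, provided that perturbations are taken to be even and $\psi_\theta$ is replaced by its even part.

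Two questions remain open. We have not decided whether a weight $a+bt$ with $ab\ne0$ can be estimable when its size adapts to the source. We have also shown (16) to be attained only for the special sources of Result 6, so the least possible noise for a Sérsic profile may exceed (18).

## 6 Conclusion

The shear transformation law forces the analytic continuation of an estimable ellipticity to stay inside the unit disc. For ellipticities given by regular estimating equations, this leaves only functions of unweighted moments on smooth sources. Among regular radial weights of fixed area, it leaves the ellipticity of TB and one of fourth order, for which we have given an unbiased estimator. For general estimable ellipticities with an influence function, it yields a noise bound that unweighted quadrupole moments attain on explicit sources. On those sources, a more precise measurement in Gaussian noise must give up exact unbiasedness or the exact transformation law.

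## References

Bernstein G. M., Jarvis M., 2002, AJ, 123, 583

Huff E., Mandelbaum R., 2017, arXiv:1702.02600

Humphreys J. E., 1972, Introduction to Lie Algebras and Representation Theory. Springer

Kaiser N., Squires G., Broadhurst T., 1995, ApJ, 449, 460

Kuijken K., 1999, A&A, 352, 355

Li X., Mandelbaum R., 2023, MNRAS, 521, 4904

Lin S., Li X., Liu X., 2026, arXiv:2606.25596

Marden M., 1966, Geometry of Polynomials. American Mathematical Society

Melchior P., Viola M., 2012, MNRAS, 424, 2757

Refregier A., Kacprzak T., Amara A., Bridle S., Rowe B., 2012, MNRAS, 425, 1951

Seitz C., Schneider P., 1997, A&A, 318, 687

Stefanski L. A., 1989, Commun. Stat. Theory Methods, 18, 4335

Stoll M., Cremona J. E., 2003, J. Reine Angew. Math., 565, 79

Tessore N., 2017, MNRAS, 471, L57

Tessore N., Bridle S., 2018, arXiv:1807.06116 (TB)

van der Vaart A. W., 1998, Asymptotic Statistics. Cambridge University Press

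Viola M., Kitching T. D., Joachimi B., 2014, MNRAS, 439, 1909

Voinov V. G., 1985, Sankhyā B, 47, 354

Wiegand M., Nadarajah S., 2019, MNRAS, 484, 3984

Zhang J., Komatsu E., 2011, MNRAS, 414, 1047

## Appendix A: Reduction to Moments

We complete the proof of Result 2, starting from (7). We repeatedly use the fact that a linear functional vanishing on the common kernel of finitely many others lies in their span.

**The invariant subspace.** Let $Y_j$ denote linear, divergence-free vector fields on the plane. These form the Lie algebra $\mathfrak{sl}_2(\mathbb R)$ of shears and rotations. Let $M$ consist of those $f\in E$ for which all distributional derivatives $Y_1\cdots Y_kf$ lie in $E$. Then $M$ is invariant under these fields. By integration by parts, $f\in E$ lies in $M$ exactly when it is orthogonal to every function

$$
Y_1\cdots Y_kJ,\qquad k\ge0,\quad J\in E^\perp. \tag{24}
$$

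The span of these functions contains $E^\perp$, so it is the annihilator in $C_c^\infty(U)$ of a subspace of $E$. It therefore equals $M^\perp$.

**The ellipticity depends only on $M$.** Let $I',I''\in C_c^\infty(U)$ be sources with $I''-I'\in M^\perp$. Write this difference as a finite sum of terms (24), built from functions $J_i\in E^\perp$. Choose an open set $U'$, with compact closure in $U$, that contains the supports of the $J_i$.

Let $\tilde I\in C_c^\infty(U)$ be any source that is positive on $U'$. By Result 1, the derivative $\tilde D$ of $e$ at $\tilde I$ is a linear functional on $C_c^\infty(U')$. By (7), it vanishes on the functions orthogonal to $E$. It is hence given by integration against an element of the complexification of $E$.

Let $A$ be an area-preserving linear map close to the identity. Then $A^{-1}\tilde I$ has compact support in $U$ and is positive on the support of $J_i$, while $AJ_i$ is supported in $U'$. By (7), $e(A^{-1}\tilde I+\zeta J_i)$ is constant for small real $\zeta$. The law (2) then gives $\tilde D(AJ_i)=0$.

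Taking $A=\exp(t_1Y_1)\cdots\exp(t_kY_k)$ and differentiating once in each $t_j$ at zero, we find that $\tilde D$ vanishes on the terms (24) built from the $J_i$. Thus $\tilde D(I''-I')=0$.

Now fix a source $B'\in C_c^\infty(U)$ that is positive on $U'$, and apply this to

$$
\tilde I=(1-\tau)\big[(1-t)I'+tI''\big]+\tau B',\qquad0<\tau<1. \tag{25}
$$

The ellipticity is constant in $t\in[0,1]$. Letting $\tau\to0$, continuity on segments gives $e(I')=e(I'')$.

**The elements of $M$ are polynomials.** Every finite-dimensional representation of $\mathfrak{sl}_2(\mathbb C)$ is a direct sum of irreducible ones, each generated by a highest-weight vector of integer weight $p\ge0$ (Humphreys 1972, Sections 6.3 and 7.2). In the complexification of $M$, such a vector satisfies

$$
z\,\partial_{\bar z}f=0,\qquad(z\,\partial_z-\bar z\,\partial_{\bar z})f=pf. \tag{26}
$$

By Weyl's lemma, $f$ is holomorphic away from the origin, and the second equation makes it a multiple of $z^p$ there. As $f$ is a locally integrable function, this determines it on $U$. Repeated application of $\bar z\,\partial_z$ generates all homogeneous polynomials of degree $p$.

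Hence $M$ is a sum of full spaces of homogeneous polynomials, whose degrees satisfy $p+1\le\dim E\le d+d^2$. This bound does not depend on $U$, and any two sources lie in a large enough disc. This proves the first statement of Result 2.

**The influence function.** Let $w_\delta$ be the influence function at $I_0+\delta B$. By the first statement, it is orthogonal to every $h\in C_c^\infty(U)$ whose moments up to order $n$ vanish. It is thus a polynomial of degree at most $n$ on $U$. By (a) and (b), $w_\delta\to w$ in $L^1(U)$ as $\delta\to0$, so the same holds for $w$. Since $U$ is arbitrary, $w$ is a polynomial on the plane.

Finally, $g\mapsto A_gI_0$ is differentiable in the uniform norm. Differentiating (2) gives $\int wS=1$ as in (17), so $w\neq0$. ∎

## Appendix B: Inversion of the Gaussian Expectation

Formula (10) is a standard inversion of a Laplace transform, and we include the proof for completeness. Let $\Gamma\subset\mathbb R^n$ be open and convex, and let $F$ be holomorphic on $\Gamma+\mathrm{i}\mathbb R^n$ with $|F|\le1$. Writing $a^2=\sum a_j^2$, define

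$$
T(x)=(2\pi)^{-n/2}\int F(c+\mathrm{i}y)\,\mathrm{e}^{(c+\mathrm{i}y-x)^2/2}\,\mathrm{d}y,\qquad c\in\Gamma. \tag{27}
$$

The integrand is holomorphic in $c+\mathrm{i}y$ and has Gaussian decay in $y$. By Cauchy's theorem, $T$ does not depend on $c$. In particular, $|T(x)|\le\exp(|c-x|^2/2)$ for every $c\in\Gamma$.

Let $X$ be normal with mean $\mu\in\Gamma$ and unit covariance, and let $\Gamma$ contain the closed ball of radius $\rho>0$ about $\mu$. For $x\ne0$, the choice $c=\mu+\rho x/|x|$ gives

$$
|T(\mu+x)|\,\mathrm{e}^{-|x|^2/2}\le\mathrm{e}^{\rho^2/2-\rho|x|}, \tag{28}
$$

so $T(X)$ is integrable. The choice $c=\mu$ gives

$$
T(\mu+x)\,\mathrm{e}^{-|x|^2/2}=(2\pi)^{-n/2}\int F(\mu+\mathrm{i}y)\,\mathrm{e}^{-|y|^2/2}\,\mathrm{e}^{-\mathrm{i}x\cdot y}\,\mathrm{d}y. \tag{29}
$$

This is the Fourier transform of a continuous integrable function, and it is itself integrable by (28). Fourier inversion at $y=0$ yields $\mathrm{E}[T(X)]=F(\mu)$. Taking $n=5$ and $F=\epsilon_4$ proves that (10) is unbiased. ∎
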